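# Counting Dups

Claude

*Autonomous unpublished manuscript*

### The Decidability Frontier of Equivalence in Tropical and Arctic Weighted NetKAT

**Abstract.** We ask how many occurrences of the logging command `dup` it takes to make equivalence of weighted NetKAT policies undecidable, and answer this exactly for the Tropical and Arctic semirings. For $1\le k\le \ell$, equivalence between policies with at most $k$ and at most $\ell$ occurrences is decidable if and only if $k\le 2$ or $k=\ell=3$. The main case is $k=\ell=3$, where equivalence is decidable although the two inequalities that make it up are not. In particular, equivalence is decidable for three-state min-plus automata over the integers, and for linear min-plus cost register automata with three integer registers. For the Viterbi and Probabilistic-union semirings with rational weights, we prove decidability when both policies have at most two occurrences.

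## 1 Introduction

NetKAT [2] turns questions about networks into equations between programs. To validate a change of configuration, an operator asks a decision procedure whether the old and new policies are equivalent [3]. Weighted NetKAT (wNetKAT), due to Suárez Acevedo et al. [1], adds semiring weights such as latencies and failure rates. Its authors decide threshold properties and set equivalence aside, in part because it is undecidable for weighted automata [5].

However, every network modeled in [1] is written with a single `dup`. This matters because `dup` logs the entire packet. All that a policy can hide from the history at that moment is *which occurrence* of `dup` wrote the entry. The number of occurrences therefore measures hidden state, independently of the size of the network. How many can we afford before equivalence becomes undecidable?

The usual approach checks two inequalities. It works for two-state automata [10], but inequalities are undecidable with three registers [8], so one expects the answer to be two. We show that it is three.

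Our contributions are the following.

- We give *two-sided certificates*, a proof principle for equivalence that is sound over every semiring (Section 4).
- We prove that the vectors reachable in a three-dimensional integer min-plus system are generated by finitely many families without nested loops (Section 5).
- Over the Tropical and Arctic semirings, we decide equivalence of two three-`dup` policies, and of a two-`dup` policy with an arbitrary one. A variant of known reductions shows that all remaining cases are undecidable (Section 6).
- Over the Viterbi and Probabilistic-union semirings with rational weights, we decide equivalence of two two-`dup` policies (Section 6.4).

We give no complexity bounds. The appendix contains the proofs.

## 2 Comparing Networks with wNetKAT

We use the syntax and semantics of [1]. Policies are built from tests, assignments and `dup` by sequencing, weighting $r\odot p$, choice $\oplus$ and iteration. The weight that $p$ gives to history $h$ on input packet $\pi$ is $[\![p]\!](\pi)(h)$.

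A *$k$-dup policy* has at most $k$ occurrences of `dup`. Two policies are *equivalent* if all their weights agree. We write $p\preceq p'$, called *refinement*, for pointwise comparison in the semiring order. The finite sets of fields and values are part of the input. We consider four semirings from [1].

| Semiring | Carrier | Sum | Product | Models |
|---|---|---|---|---|
| Tropical | $\mathbb N\cup\{\infty\}$ | min | $+$ | best-case cost |
| Arctic | $\mathbb N\cup\{\pm\infty\}$ | max | $+$ | worst-case latency |
| Viterbi | $[0,1]$ | max | $rr'$ | best-case reliability |
| Probabilistic-union | $[0,1]\cup\{-\infty\}$ | max | $r+r'-rr'$ | worst-case failure rate |

Weights in the last two are always rational.

**Example 1.** A network has two kinds of links, and each packet travels on a carrier that its history does not record. Carriers 1 to 4 charge $(1,5)$, $(5,1)$, $(3,3)$ and $(2,4)$ for the two kinds. Let $\mathit{hop}_i$ cross one link at the price of carrier $i$, and let $\mathit{net}_i=(\mathit{hop}_i;\mathsf{dup})^*$. Over the Tropical semiring, does it matter if we replace carrier 3 by carrier 4? That is, are
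$$\mathit{net}_1\oplus \mathit{net}_2\oplus \mathit{net}_3\qquad\text{and}\qquad \mathit{net}_1\oplus \mathit{net}_2\oplus \mathit{net}_4$$
equivalent?

Take a trace with $n$ and $m$ links of the two kinds, put $d=n-m$, and subtract $3(n+m)$ from all costs. The two policies then have cost vectors $(-2d,2d,0)$ and $(-2d,2d,-d)$. Both have minimum $-2|d|$, so the policies are equivalent.

Even this example involves infinitely many vectors up to a common shift. Once packets may change carrier along the way, the coordinates interact through minima, and three coordinates can simulate a two-counter machine.

## 3 From Policies to Machines

We first separate what a history shows from what it hides.

**Definition 1 (Machines).** A *trace graph* is a finite directed multigraph with a source $s$ and a target $t$. We write $w:q\to q'$ for a possibly empty path. A *$k$-machine* $A$ on the graph consists of a row vector $u$, a $k\times k$ matrix $A_e$ for each edge $e$, and a column vector $v$. Its value on $w=e_1\cdots e_n:s\to t$ is
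$$A(w)=uA_wv,\qquad\text{where } A_w=A_{e_1}\cdots A_{e_n}.$$

Throughout, $B=(u',(B_e),v')$ is an $\ell$-machine on the same graph. We write $A\equiv B$ if their values agree. A machine can always be padded to a larger dimension with the semiring zero.

**Lemma 1 (Policy–Machine Correspondence).** *Let $k,\ell\ge1$. Over each of the four semirings, equivalence of a $k$-dup and an $\ell$-dup policy is interreducible with equivalence of a $k$-machine and an $\ell$-machine. The same holds for refinement.*

Let $\mathbb T=(\mathbb Z\cup\{\infty\},\min,+)$ and $\mathbb T_{\mathbb R}=(\mathbb R\cup\{\infty\},\min,+)$.

**Lemma 2 (Reduction to Min-Plus).** *Equivalence of Tropical or Arctic machines reduces to equivalence over $\mathbb T$. For the other two semirings, it reduces to equivalence over $\mathbb T_{\mathbb R}$ with finite entries that are logarithms of positive rationals. Both reductions preserve dimensions.*

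Over $\mathbb T$ and $\mathbb T_{\mathbb R}$, juxtaposition denotes the min-plus matrix product, while $+$, $-$ and $\le$ keep their ordinary meanings. A *shift* $c+x$ adds a finite scalar $c$ to every coordinate of $x$.

A pair $(q,i)$ is *useful* if $(uA_w)_i$ and $(A_zv)_i$ are finite for some $w:s\to q$ and $z:q\to t$. Useful pairs are found by graph search. Setting every entry that involves a useless pair to $\infty$ preserves all values. We assume that this has been done, and call the machine *trim*.

## 4 Two-Sided Certificates

An invariant for $A\equiv B$ must follow both machines at once, in dimension $k+\ell$. Our certificates instead impose a forward closure condition on $A$ alone and a backward one on $B$ alone.

**Definition 2 (Certificates).** A *certificate* assigns to each vertex $q$ a set $P_q$ of pairs $(x,y)$ of row vectors and a set $S_q$ of pairs $(a,b)$ of column vectors. The two components have dimensions $k$ and $\ell$, and the following must hold.

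- **(C1)** $(u,u')\in P_s$ and $(v,v')\in S_t$.
- **(C2)** For each edge $e:q\to q'$ and $(x,y)\in P_q$, the vector $xA_e$ is a left linear combination of at most $k$ *first* components of $P_{q'}$.
- **(C3)** For each edge $e:q\to q'$ and $(a,b)\in S_{q'}$, the vector $B_eb$ is a right linear combination of at most $\ell$ *second* components of $S_q$.
- **(C4)** $xA_wa=yB_wb$ for all $w:q\to q'$ of length at most one, $(x,y)\in P_q$ and $(a,b)\in S_{q'}$.

**Lemma 3 (Soundness of Certificates).** *Over any semiring, if a certificate exists then $A\equiv B$.*

The proof passes from $A$ to $B$, back to $A$, and to $B$ again. It needs equalities, and so does not apply to refinement.

For Example 1, take one vertex with a loop for each kind of link. The pairs $((-2d,2d,0),(-2d,2d,-d))$ with $d\in\mathbb Z$ serve as both $P$ and $S$.

## 5 Extremal Vectors

To find certificates, we study generators of the reachable vectors. We give $\mathbb T$ and $\mathbb T_{\mathbb R}$ the topology of $(-\infty,\infty]$. Both semiring operations are continuous, and closed sets that are bounded below are compact. Define
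$$F_q=\overline{\{c+uA_w\}},\qquad \mathrm{Pre}_q=\overline{\{(c+uA_w,\;c+u'B_w)\}},\qquad \mathrm{Suf}_q=\overline{\{(c+A_zv,\;c+B_zv')\}},$$
where the bar denotes closure, $c$ ranges over finite scalars, $w:s\to q$ and $z:q\to t$. By continuity, an edge $q\to q'$ maps $F_q$ into $F_{q'}$ and $\mathrm{Pre}_q$ into $\mathrm{Pre}_{q'}$.

**Definition 3 (Extremal Vectors).** A vector $x\in F_q$ is *$i$-extremal* if $x_i<\infty$ and no other $x'\in F_q$ satisfies $x'\ge x$ and $x'_i=x_i$. It is *extremal* if it is $i$-extremal for some $i$.

The next two lemmas hold over both $\mathbb T$ and $\mathbb T_{\mathbb R}$. The first is standard in tropical convexity [15, 16].

**Lemma 4 (Generation).** *If $x\in F_q$ and $x_i<\infty$, then some $i$-extremal $m\ge x$ has $m_i=x_i$. Hence every vector in $F_q$ is the minimum of at most $k$ extremal vectors.*

An extremal vector may be only a limit of reachable vectors. It still has a partner in any equivalent machine.

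**Lemma 5 (Lifting).** *Let $A\equiv B$ be trim.*

1. *$xA_wa=yB_wb$ for all $w:q\to q'$, $(x,y)\in\mathrm{Pre}_q$ and $(a,b)\in\mathrm{Suf}_{q'}$.*
2. *For every $x\in F_q$ there is $y$ with $(x,y)\in\mathrm{Pre}_q$.*

We now use dimension three. A *linear path scheme* is a set of paths $w_0\gamma_1^*w_1\cdots\gamma_n^*w_n$, where the $\gamma_i$ are cycles.

**Theorem 1 (Flat Generators).** *Let $A$ be a 3-machine over $\mathbb T$. There is a finite set of pairs $(g,L)$, where $L$ is a linear path scheme and $g\in F_{q_0}$ for the first vertex $q_0$ of $L$, with the following property. Every extremal vector of every $F_q$ is a shift of $gA_w$, for one of these pairs and some $w\in L$ ending in $q$.*

Up to shifts, the $i$-extremal vectors form an antichain in the plane. All but finitely many therefore have coordinates that are far apart. Such a vector can arise only from another extremal vector, by a step that permutes and translates coordinates. Along these steps, the two gaps between coordinates behave as counters *without zero tests*, and systems with two such counters are flat [13, 14].

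Reversing edges and transposing matrices gives *backward* versions of all these statements. The roles of $A$ and $B$ may also be exchanged.

## 6 Decidability Results for wNetKAT

Call a subset of $\mathbb T^n$ *definable* if it is first-order definable in $(\mathbb Z\cup\{\infty\},+,<)$ with constants. This structure is interpretable in Presburger arithmetic, so its theory is decidable.

### 6.1 Decidability with Three Dups

**Theorem 2 (Three Against Three).** *Two trim 3-machines over $\mathbb T$ are equivalent if and only if they have a definable certificate. Hence equivalence of two 3-dup policies is decidable over the Tropical and Arctic semirings.*

The certificate consists of the forward generators of $A$ and the backward generators of $B$, each with its partner from Lemma 5. The decision procedure interleaves two searches: one for a path on which the machines differ, and one for formulas defining a certificate. It returns either a distinguishing history or a checkable proof of equivalence.

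### 6.2 Decidability with Two Dups on One Side

**Theorem 3 (Two Against Any).** *Over $\mathbb T$, equivalence of a 2-machine and an arbitrary machine is decidable. Hence so is equivalence of a 2-dup policy and an arbitrary policy over the Tropical and Arctic semirings.*

If the machines are equivalent, each coordinate of the larger one has a lower bound determined by the state of the smaller one. Only the coordinates that meet their bound affect the output. Theorem 1 shows that the bounds are definable, and one counter then suffices to track which are met.

### 6.3 The Frontier

The matching lower bound is essentially known [8], and uses the counter-machine technique of [6, 7]. We include a proof because we need updates without constant terms, which would cost an extra `dup`.

**Theorem 4 (Undecidability).** *Over each of the four semirings, equivalence of a 3-dup and a 4-dup policy is undecidable. So is refinement $p\preceq p'$ for a 1-dup policy $p$ and a 3-dup policy $p'$.*

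Theorems 2–4 answer our question.

**Corollary 1 (The Frontier).** *Let $1\le k\le\ell$. Over the Tropical or Arctic semiring, equivalence of a $k$-dup and an $\ell$-dup policy is decidable if and only if $k\le2$ or $k=\ell=3$.*

The positive results also reach policies with many occurrences, such as one per link. The *width* of a policy is the largest number of occurrences of `dup` that can write the same entry of the same history, from the same input packet, in executions of nonzero weight.

**Corollary 2 (Width).** *Corollary 1 remains true with width in place of the number of occurrences.*

A *linear* cost register automaton has deterministic finite control. Its updates and outputs have the form $\min_i(r_i+m_i)$, where the $r_i$ are registers and $m_i\in\mathbb T$. Registers may be copied.

**Corollary 3 (Automata).** *Over $\mathbb T$, equivalence is decidable for linear cost register automata with three registers, and in particular for weighted automata with three states. It is also decidable between a linear two-register automaton and an arbitrary weighted automaton.*

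### 6.4 Reliability and Failure Rates

Logarithms of rationals are dense, so they do not behave like counters. In dimension two, however, certificates can be taken finite.

**Theorem 5 (Two Against Two).** *Over the Viterbi and Probabilistic-union semirings with rational weights, equivalence of two 2-dup policies is decidable.*

**Remark.** A third `dup` raises a number-theoretic obstacle. Fix rationals $a,b,c,d>1$, and take one vertex with two loops, used $n$ and $m$ times. Diagonal machines compute
$$f=\min(n\log a-m\log b,\;\; m\log d-n\log c)\qquad\text{and}\qquad\min(f,0).$$
These differ exactly when some $n/m$ satisfies $\log b/\log a<n/m<\log d/\log c$. After a common rescaling of the edge weights, we obtain Viterbi policies with two and three occurrences that are equivalent if and only if
$$\log a\,\log d\le\log b\,\log c .$$
We know of no unconditional algorithm for this comparison. Its equality case falls under the four exponentials conjecture [24].

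## 7 Related Work

Suárez Acevedo et al. [1] introduce wNetKAT and decide $r$-safety and $r$-reachability for suitable semirings. Lu et al. [4] build an analyzer for the `dup`-free fragment. Indexing states by occurrences of `dup`, as in Lemma 1, goes back to Foster et al. [3] in the unweighted setting.

Krob [5] proved that equivalence of tropical automata is undecidable, and Almagor et al. [7] extended this to copyless register automata. Daviaud, Guillon and Merlet [9] proved comparison undecidable with 553 states and asked about smaller numbers. Daviaud and Ryzhikov [8] proved universality undecidable with three registers. Almagor, Arbel and Sheinvald [11] relate registers to a notion of width similar to ours.

The closest positive result is due to Oka [10], who decides whether an arbitrary max-plus automaton is bounded above by a two-state one. This gives equivalence when both automata have two states. Corollary 3 raises two to three and allows arbitrary finite control. In the two-state case, it removes all restrictions on the other automaton. Our proof of Theorem 3 uses the same one-counter view of two coordinates as [10]. It also uses the idea of retaining only tight runs, familiar from comparisons with deterministic and unambiguous automata [6, 12].

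Our certificates are related to Hankel-matrix arguments [17], to closed observation tables over semirings [19], and to simulations of weighted automata [18]. Ésik and Maletti [18] show that chains of finite simulations are incomplete for tropical equivalence. Our certificates may be infinite and may contain limits of reachable vectors. We know of no earlier version of Theorem 1.

## 8 Conclusion

We determined, in terms of occurrences of `dup`, exactly when equivalence is decidable for Tropical and Arctic wNetKAT. With three occurrences on each side, equivalence is decidable and refinement is not. Two questions remain: the complexity of that case, and the rest of the classification for the Viterbi and Probabilistic-union semirings.

## A Preliminaries

A *2-VASS* is a finite graph whose transitions add fixed integer vectors to two counters. The counters must stay nonnegative.

**Fact 1** ([13]; [14, Theorem 1]). Every 2-VASS has a finite set of linear path schemes such that, whenever one configuration reaches another, it does so along a path in one of these schemes.

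**Fact 2** ([22]). The configurations reachable from a given configuration of a pushdown system form a regular set. In particular, in a one-counter system with zero tests, the counter values reachable at each control state form an ultimately periodic set.

**Fact 3.** For machines over $\mathbb T$, vectors $x,y$ and a linear path scheme $L$, the set $\{(xA_w,yB_w):w\in L\}$ is definable.

*Proof.* Let $M$ be a square matrix. By Parikh's theorem [21], the pairs (length, weight) of finite-weight walks from $i$ to $j$ in $M$ form a semilinear set. The entry $(M^n)_{ij}$ is the least weight at length $n$, or $\infty$ if there is none. So $n\mapsto M^n$ is definable. Now quantify over the exponents of the cycles of $L$, using the same exponents for $A$ and $B$. ∎

## B From Policies to Machines

### B.1 Proof of Lemma 1

*Policies to machines.* Apply the classical Thompson construction to $p$, using `skip` for empty transitions and reading $r\odot p_1$ as $(r\odot\mathsf{skip});p_1$. This gives a flow graph with nodes *in* and *out*, and with exactly one edge $m_i\to n_i$ for the $i$-th occurrence of `dup`. Sequencing distributes over countable sums, so $[\![p]\!]$ is the sum over all *in*–*out* paths of the sequential composition of their labels.

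Let $N$ be the matrix, indexed by pairs (node, packet), of the one-step weights of the edges other than `dup`. Its star $N^*$ is computable from the sum, product and star of scalars [20]. These operations are computable in all four semirings. For packets $\alpha,\beta$, put
$$\begin{aligned}
E_{\alpha\beta}&=N^*((\mathit{in},\alpha),(\mathit{out},\beta)), & I_{\alpha\beta}(j)&=N^*((\mathit{in},\alpha),(m_j,\beta)),\\
M_{\alpha\beta}(i,j)&=N^*((n_i,\alpha),(m_j,\beta)), & O_{\alpha\beta}(i)&=N^*((n_i,\alpha),(\mathit{out},\beta)).
\end{aligned}$$
Cutting each flow path at its `dup` edges gives
$$[\![p]\!](\alpha_0)(\beta::\alpha_n::\cdots::\alpha_1)=I_{\alpha_0\alpha_1}M_{\alpha_1\alpha_2}\cdots M_{\alpha_{n-1}\alpha_n}O_{\alpha_n\beta}$$
for $n\ge1$. For $n=0$ the weight is $E_{\alpha_0\beta}$.

Take as vertices $s$, $t$ and the packets. For each pair $(\alpha,\beta)$, add edges $s\to t$, $s\to\beta$, $\alpha\to\beta$ and $\alpha\to t$, carrying $E_{\alpha\beta}$, $I_{\alpha\beta}$, $M_{\alpha\beta}$ and $O_{\alpha\beta}$ respectively. Pad these to $k\times k$ matrices, and let $u$ and $v$ be the first unit vectors. The graph does not depend on $p$. Its $s$–$t$ paths correspond bijectively to pairs of an input packet and a history, with the same weights.

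*Machines to policies.* Use fields `node`, `edge` and `reg`, and define
$$\begin{aligned}
\mathit{init}&=\textstyle\bigoplus_i u_i\odot(\mathsf{reg}\leftarrow i),\\
\mathit{step}&=\textstyle\bigoplus_{e:q\to q'}\bigoplus_{i,j}A_e(i,j)\odot(\mathsf{node}=q;\ \mathsf{reg}=i;\ \mathsf{node}\leftarrow q';\ \mathsf{edge}\leftarrow e;\ \mathsf{reg}\leftarrow j),\\
\mathit{log}&=\textstyle\bigoplus_{i=1}^k(\mathsf{reg}=i;\ \mathsf{reg}\leftarrow0;\ \mathsf{dup};\ \mathsf{reg}\leftarrow i),\\
\mathit{fin}&=\textstyle\bigoplus_i v_i\odot(\mathsf{node}=t;\ \mathsf{reg}=i;\ \mathsf{reg}\leftarrow0).
\end{aligned}$$
The policy $\mathsf{node}=s;\mathit{init};(\mathit{step};\mathit{log})^*;\mathit{fin}$ has $k$ occurrences of `dup`. Fix an input packet at $s$. Each path $w:s\to t$ determines a history that records the edges of $w$ and has $\mathsf{reg}=0$ throughout. This history does not depend on the machine and has weight $A(w)$. All other weights are the semiring zero. ∎

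### B.2 Proof of Lemma 2

Embed the four semirings into $(\mathbb R\cup\{\pm\infty\},\min,+)$, with $\infty+(-\infty)=\infty$. In the order of the table, send $r$ to $r$, $-r$, $-\log r$ and $\log(1-r)$, and send the semiring zero to $\infty$. It remains to remove $-\infty$.

The map $\theta$ that sends every real to $0$ and fixes $\pm\infty$ is a semiring homomorphism with finite image. Refine the trace graph so that the vertex reached by $w$ also records $\theta(uA_w)$ and $\theta(u'B_w)$. Each reachable vertex over $t$ then determines $\theta(A(w))$ and $\theta(B(w))$. If these ever differ, the machines are inequivalent.

Otherwise, connect the vertices over $t$ where both are $0$ to a fresh target, using identity matrices. Replace every entry $-\infty$ by $\infty$. The remaining source–target paths are those with finite values. On such a path, every run through an entry $-\infty$ also meets an entry $\infty$, so the replacement changes no value. ∎

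## C Certificates and Extremal Vectors

### C.1 Proof of Lemma 3

In this proof, sums and products are those of the semiring. We show by induction on $|w|$ that (C4) holds for all paths. The claim then follows from (C1).

Let $w=ezf$, where $e$ and $f$ are edges, and let $(x,y)$ and $(a,b)$ belong to the sets at its ends. By (C2) and (C3),
$$xA_e=\sum_i c_ix^i\qquad\text{and}\qquad B_fb=\sum_j b^jd_j,$$
where the pairs $(x^i,y^i)$ lie in $P$ at the start of $z$, and the pairs $(a^j,b^j)$ lie in $S$ at its end. Then
$$\begin{aligned}
xA_wa&=\textstyle\sum_i c_i\,x^iA_{zf}\,a\\
&=\textstyle\sum_i c_i\,y^iB_{zf}\,b &&\text{(induction, }zf)\\
&=\textstyle\sum_{i,j} c_i\,y^iB_z\,b^jd_j\\
&=\textstyle\sum_{i,j} c_i\,x^iA_z\,a^jd_j &&\text{(induction, }z)\\
&=\textstyle\sum_j xA_{ez}\,a^jd_j\\
&=\textstyle\sum_j yB_{ez}\,b^jd_j &&\text{(induction, }ez)\\
&=yB_wb. &&\text{∎}
\end{aligned}$$

### C.2 Proof of Lemma 4

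The set $\{x'\in F_q: x'\ge x,\ x'_i=x_i\}$ is nonempty and compact. A point of it that maximizes $\sum_j\arctan x'_j$, with $\arctan\infty=\pi/2$, is $i$-extremal.

Choose one such point for each finite coordinate of $x$. Their coordinatewise minimum is $x$. The empty minimum is the all-$\infty$ vector. ∎

### C.3 Proof of Lemma 5

(1) Before taking closures, the two sides are $c+c'+A(w_1ww_2)$ and $c+c'+B(w_1ww_2)$ for some scalars $c,c'$ and paths $w_1,w_2$. These are equal, and equality passes to the closures by continuity.

(2) Write $x=\lim x^n$ with $x^n=c_n+uA_{w_n}$, and put $y^n=c_n+u'B_{w_n}$. If $(q,j)$ is useless for $B$, then $y^n_j=\infty$ for all $n$. Otherwise, fix $z:q\to t$ with $(B_zv')_j$ finite. Then
$$y^n_j+(B_zv')_j\;\ge\;y^nB_zv'\;=\;x^nA_zv .$$
The right side converges in $(-\infty,\infty]$, so it is bounded below. Thus $(y^n)$ is bounded below and has a convergent subsequence. Its limit $y$ satisfies $(x,y)\in\mathrm{Pre}_q$. ∎

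### C.4 Proof of Theorem 1

Let $W\in\mathbb N$ bound the absolute values of the finite entries of the matrices $A_e$, and put $K=2W+1$. A vector is *spread* if its three coordinates are finite and any two differ by at least $K$. Being spread and being extremal are both invariant under shifts.

**Step 1: up to shifts, only finitely many extremal vectors are not spread.**

Fix $q$ and $i$, and normalize the $i$-extremal vectors by $x_i=0$. Their other two coordinates form an antichain in $\mathbb T^2$.

An antichain meets each horizontal or vertical line at most once. So only finitely many of its points have a coordinate in $\{-K+1,\dots,K-1\}\cup\{\infty\}$. By Dickson's lemma, only finitely many lie in $[K,\infty)^2$ or in $(-\infty,-K]^2$. Each remaining point is finite, with one coordinate at least $K$ and the other at most $-K$. It therefore represents a spread vector.

**Step 2: if $e:q'\to q$, $x'\in F_{q'}$, and $x=x'A_e$ is spread and extremal, then $x'$ is extremal.**

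Say that an index $h$ *wins* column $j$ if $x_j=x'_h+A_e(h,j)$. An index cannot win two columns, because those two coordinates of $x$ would then differ by at most $2W$. Every column has a winner. Hence each column $j$ has exactly one winner $\sigma(j)$, and $\sigma$ is a permutation. In particular, $x'$ is finite.

Let $x$ be $i$-extremal, and suppose that $x'$ is not $\sigma(i)$-extremal. Then some $x''\in F_{q'}$ satisfies $x''\ge x'$, $x''_{\sigma(i)}=x'_{\sigma(i)}$, and $x''_{\sigma(j)}>x'_{\sigma(j)}$ for some $j$.

The vector $x''A_e$ lies in $F_q$, is at least $x$, and agrees with $x$ at $i$. It exceeds $x$ at $j$, because the unique winning term has increased and all other terms already exceeded $x_j$. This contradicts the extremality of $x$.

**Step 3: finitely many seeds suffice.**

Take $u$ at $s$, together with one representative of each shift class from Step 1, each at its own vertex. Add the images of these vectors under single edges. Call the resulting finitely many vectors *seeds*. A seed at $q$ belongs to $F_q$.

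Let $x\in F_q$ be spread and extremal. Finite vectors are isolated in $\mathbb T^3$, so $x=c+uA_w$ for some $c$ and $w$. Walk backward along $w$. By Step 2, the vectors encountered are extremal up to and including the first one that is not spread. If there is such a vector, its successor along $w$ is a shift of a seed. If there is none, we arrive at a shift of the seed $u$.

In both cases, a shift of $x$ is reached from a seed along a path on which every vector, including the seed, is spread.

**Step 4: paths of spread vectors are the runs of a 2-VASS.**

Up to shifts, a spread vector is described by the permutation $\pi$ with $x_{\pi(1)}<x_{\pi(2)}<x_{\pi(3)}$ and by the counters
$$\bigl(x_{\pi(2)}-x_{\pi(1)}-K,\;\;x_{\pi(3)}-x_{\pi(2)}-K\bigr)\in\mathbb N^2 .$$
Apply an edge $e:q\to q'$. Since $K>2W$, the minimum in column $j$ is attained at the first index $h$, in the order $\pi$, for which $A_e(h,j)$ is finite. Call this index $\sigma(j)$, if it exists. The partial map $\sigma$ depends only on $\pi$ and $e$.

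If $\sigma$ is not a permutation, then $xA_e$ is not spread. If it is a permutation, then
$$(xA_e)_j=x_{\sigma(j)}+A_e(\sigma(j),j).$$
The new order is $\sigma^{-1}\pi$, again because $K>2W$. The counters change by an integer vector that depends only on $\pi$ and $e$. The new vector is spread exactly when both new counters are nonnegative.

Form the 2-VASS with states $(q,\pi)$ and with this transition for each $(\pi,e)$ whose $\sigma$ is a permutation. Its runs are exactly the paths of spread vectors, up to shifts.

**Conclusion.** Take the schemes given by Fact 1, and replace each transition by an edge that induces it. This yields finitely many linear path schemes in the trace graph. Pair each seed with each of these schemes that starts at its vertex, and also with the empty path. The extremal vectors that are not spread are covered by the empty path. The spread ones are covered by Steps 3 and 4 and Fact 1. ∎

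## D Decidability Results for wNetKAT

### D.1 Proof of Theorem 2

A certificate implies equivalence by Lemma 3. Conversely, let $A\equiv B$.

Apply Theorem 1 to $A$. For each pair $(g,L)$, use Lemma 5(2) to choose $g'$ with $(g,g')\in\mathrm{Pre}_{q_0}$, where $q_0$ is the first vertex of $L$. Let $P_q$ consist of all pairs
$$(gA_w,\;g'B_w)\qquad\text{with } w\in L \text{ ending in } q,$$
together with $(u,u')$ if $q=s$. These sets are definable by Fact 3, and $P_q\subseteq\mathrm{Pre}_q$.

Let $(x,y)\in P_q$ and $e:q\to q'$. Then $xA_e\in F_{q'}$, so by Lemma 4 it is the minimum of at most three extremal vectors. By Theorem 1, each of these is a shift of a first component of $P_{q'}$. This proves (C2).

The backward construction, with $A$ and $B$ exchanged, gives definable sets $S_q\subseteq\mathrm{Suf}_q$ that satisfy (C3) and have $(v,v')\in S_t$. Thus (C1) holds, and (C4) follows from Lemma 5(1).

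For decidability, observe that (C1)–(C4) are first-order statements about $P$ and $S$, because the linear combinations have at most three terms. So we can decide whether a given tuple of formulas defines a certificate. Enumerate all such tuples. In parallel, enumerate all paths $w:s\to t$ and test whether $A(w)\ne B(w)$. Exactly one search succeeds. The seeds need not be computed, since they occur as constants in the enumerated formulas.

The statement for policies follows from Lemmas 1 and 2. ∎

### D.2 Proof of Theorem 3

Let $A$ be a 2-machine and $B$ a trim $\ell$-machine over $\mathbb T$. An *invariant* is a family $R_q\subseteq\mathbb T^2\times\mathbb T^\ell$ such that:

- $(u,u')\in R_s$;
- $(x,y)\in R_q$ implies $(xA_e,yB_e)\in R_{q'}$ for each edge $e:q\to q'$;
- $xv=yv'$ for all $(x,y)\in R_t$.

An invariant implies equivalence, and these conditions are first-order. As in D.1, it suffices to show that $A\equiv B$ implies the existence of a definable invariant.

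For useful $(q,j)$, define
$$\varphi_{q,j}(x)=\sup\{\,xA_zv-(B_zv')_j\;:\;z:q\to t,\ (B_zv')_j<\infty\,\}\in\mathbb T.$$
For useless $(q,j)$, put $\varphi_{q,j}(x)=\infty$. These functions commute with shifts. Write $\varphi_q(x)$ for the vector of their values.

**Step 1: the bounds are definable.**

Form a graph whose vertices are the pairs $(q,j)$ and a fresh target.

- For each $e:q\to q'$ with $B_e(j,j')$ finite, add an edge $(q,j)\to(q',j')$ carrying the block-diagonal $3\times3$ matrix $\mathrm{diag}(A_e,B_e(j,j'))$.
- For each finite $v'_j$, add an edge from $(t,j)$ to the target carrying $\mathrm{diag}(\mathrm{Id},v'_j)$.

Use the final vector $(v,0)$. The backward vectors at $(q,j)$ are then the vectors $(A_zv,\beta)$, where $\beta$ is the finite weight of a run of $B$ from $j$ on $z$, including its final weight.

For useful $(q,j)$, the value $\varphi_{q,j}(x)$ is the supremum of $xa-\beta$ over these vectors $(a,\beta)$. This expression is invariant under shifts of $(a,\beta)$, and is continuous where $\beta$ is finite. So the supremum is unchanged if we use all vectors with finite $\beta$ in the closure of the shifts. The expression is also monotone in $a$. By the backward Lemma 4, the 3-extremal vectors alone therefore give the same supremum.

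The backward Theorem 1 and Fact 3 provide a definable subset of the closure that contains a shift of every extremal vector. Taking the supremum over its members with finite $\beta$ defines $\varphi_{q,j}$.

**Step 2: only tight coordinates matter.**

For every $x$ and every edge $e:q\to q'$,
$$\varphi_{q,j}(x)+B_e(j,j')\ge\varphi_{q',j'}(xA_e)\qquad\text{and}\qquad \varphi_{t,j}(x)+v'_j\ge xv. \tag{1}$$
Each inequality is trivial if its entry of $B$ is infinite. Otherwise the pairs involved are useful. The first then follows by considering paths $ez$ in the supremum, since $(B_{ez}v')_j\le B_e(j,j')+(B_zv')_{j'}$. The second follows by considering the empty path.

Moreover, $u'\ge\varphi_s(u)$, because $u'_j+(B_zv')_j\ge B(z)=A(z)$ for all $z:s\to t$.

For $y\ge\varphi_q(x)$, define the *tight set*
$$J_q(x,y)=\{j: y_j=\varphi_{q,j}(x)<\infty\}.$$
By (1), $yB_e\ge\varphi_{q'}(xA_e)$. A coordinate of $yB_e$ can meet a finite bound only through a tight coordinate of $y$. Hence
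$$J_{q'}(xA_e,yB_e)=\{\,j' : \varphi_{q,j}(x)+B_e(j,j')=\varphi_{q',j'}(xA_e)<\infty\text{ for some }j\in J_q(x,y)\,\}. \tag{2}$$
Similarly, at $t$ we have $yv'\ge xv$. Equality holds exactly when $xv=\infty$, or $\varphi_{t,j}(x)+v'_j=xv$ for some tight $j$. So the next tight set and the final test both depend only on $x$ and the current tight set.

Let $\mathcal R$ consist of all triples $(q,\;c+uA_w,\;J_q(uA_w,u'B_w))$ with $w:s\to q$ and $c\in\mathbb Z$. The preceding observations, together with $A\equiv B$, show that
$$R_q=\{(x,y): y\ge\varphi_q(x)\text{ and }(q,x,J_q(x,y))\in\mathcal R\}$$
is an invariant.

**Step 3: $\mathcal R$ is definable.**

Up to shifts, $x$ is one of $(0,\infty)$, $(\infty,0)$ and $(\infty,\infty)$, or has one of the forms $(0,n)$ and $(n,0)$ with $n\in\mathbb N$.

Fix one of the last two forms and an edge $e$. For large $n$, each coordinate of $xA_e$ is a constant, $n$ plus a constant, or $\infty$. Up to shifts, $xA_e$ is therefore either independent of $n$, or of a fixed form with gap $n+d$ for a constant $d$. For each current tight set, the set (2) is a definable function of $n$ with finite range, so it is ultimately periodic.

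Store $n$ in a counter. Keep the vertex, the form, the tight set and the residue of $n$ modulo a common period in finite control. Each edge is then simulated by comparisons with constants, followed by a constant change of the counter or a reset to a constant. A one-counter system with zero tests can perform these operations. By Fact 2, $\mathcal R$ is definable, and hence so is $R$.

The statement for policies follows from Lemmas 1 and 2. ∎

### D.3 Proof of Theorem 4

Present a two-counter machine as a trace graph with edges labeled $\mathrm{inc}_i$, $\mathrm{dec}_i$ or $\mathrm{zero}_i$, for $i\in\{1,2\}$. A path from $s$ is *legal* if, starting with counters $c_1=c_2=0$, it never decrements a zero counter and never zero-tests a positive one. It is undecidable whether a legal path reaches $t$ with both counters zero [23]. Call such a path *halting*.

Define a 3-machine $A$ over $\mathbb T$ whose initial and final vectors are $(0,0,0)$, with the following min-plus linear updates.

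- $\mathrm{inc}_i$: add $2$ to $x_i$ and subtract $1$ from the other two coordinates.
- $\mathrm{dec}_i$: subtract $2$ from $x_i$ and add $1$ to the other two, then set $x_3:=\min(x_3,x_i)$.
- $\mathrm{zero}_i$: set both $x_i$ and $x_3$ to $\min(x_i,x_3)$.

Along a legal path, $x_i-x_3=3c_i$ and $x_1+x_2+x_3=0$. The first illegal step makes the sum negative, and no step increases it. So $A(w)=\min_jx_j$ is $0$ on halting paths and at most $-1$ on all others.

Let $C$ be the 1-machine with constant value $-1$, and let $B$ be the block-diagonal 4-machine that computes $\min(A,C)$. There is no halting path if and only if $A\le C$ pointwise, which holds if and only if $A\equiv B$.

Let $W\in\mathbb N$ bound the absolute values of all finite entries, including those of the initial and final vectors. Replace $\infty$ by the semiring zero. In the order of the table, replace each finite entry $m$ by
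$$W+m,\qquad W-m,\qquad 2^{-(W+m)},\qquad 1-2^{-(W-m)}.$$
On a path $w$, a value $m$ turns into the same expression with $(|w|+2)W$ in place of $W$. So equivalence is unaffected, and $A\le C$ becomes $C\preceq A$. Now apply Lemma 1. ∎

### D.4 Proofs of Corollaries 2 and 3

*Corollary 2.* Width is at most the number of occurrences, so undecidability carries over.

For decidability, let $A$ be the machine from B.1 for a policy of width at most $k$. In all four semirings, sums and products of nonzero elements are nonzero. So for any $s$–$t$ path $wz$, at most $k$ coordinates are nonzero in both $uA_w$ and $A_zv$.

Refine the vertices to triples $(q,I,J)$, where $I$ and $J$ are sets of coordinates. An edge $e:q\to q'$ connects $(q,I,J)$ to $(q',I',J')$ when $I'$ is the image of $I$, and $J$ is the preimage of $J'$, under the support of $A_e$. Connect a fresh source to all $(s,\operatorname{supp}u,J)$, and connect all $(t,I,\operatorname{supp}v)$ to a fresh target. These new edges carry the initial and final vectors. Delete the vertices that lie on no source–target path.

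Each original $s$–$t$ path lifts uniquely. Along its lift, $I$ and $J$ are the supports of the forward and backward vectors. Every run of nonzero weight therefore stays in $I\cap J$, which has at most $k$ elements. Restricting to these coordinates and padding gives a $k$-machine. Carry the other machine to the new graph, repeat the construction for it, and apply Lemma 2 and Theorem 2 or 3.

*Corollary 3.* Take the product of the two finite controls as the trace graph, with one edge for each vertex and letter. From each vertex, add an edge to a fresh target that carries the two outputs, using $\infty$ for rejection. A weighted automaton is the case of one control state and one register per automaton state. Apply Theorems 2 and 3. ∎

### D.5 Proof of Theorem 5

By Lemmas 1 and 2, we may consider trim 2-machines over $\mathbb T_{\mathbb R}$ whose finite entries are logarithms of positive rationals.

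Vectors of dimension two with $x_i=0$ are totally ordered. So each $F_q$ has at most two extremal vectors up to shifts. Suppose that $A\equiv B$. Let $P_q$ consist of one representative of each, paired with a partner from Lemma 5(2), together with $(u,u')$ if $q=s$. Define $S_q$ by the backward construction for $B$. Lemmas 4 and 5 show, as in D.1, that this is a certificate.

With Lemma 3, it follows that $A\equiv B$ if and only if there is a certificate in which every $P_q$ and $S_q$ has at most three elements. After finitely many case distinctions on which entries and coefficients are infinite, this is a first-order sentence over $(\mathbb R,+,<)$. Its parameters are the finite entries of the machines.

Quantifier elimination for divisible ordered abelian groups reduces this sentence to sign tests on expressions $\sum_i n_i\log r_i$, with $n_i\in\mathbb Z$ and $r_i\in\mathbb Q_{>0}$. Each test is decided by comparing the rational number $\prod_i r_i^{n_i}$ with $1$. ∎
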